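# A Quasi-Polynomial Approximation Scheme for Constant Capacity Single-Commodity Fixed-Charge Network Design on Planar Networks

Claude

*Autonomous unpublished manuscript*

*Keywords:* service networks; fixed-charge flows; planar graphs; approximation schemes

## Abstract

Fixed-charge network design is NP-hard even when no arc can carry more than two units. We show that it can be approximated to any fixed accuracy in quasi-polynomial time when the network is planar, the capacities are constant, and the flow forms a single commodity, as it does when all shipments share an origin. Consider a planar directed network with $m$ arcs, prescribed integer supplies and demands, hard integer capacities at most $L$, and arbitrary nonnegative, nondecreasing arc costs. We find an integral flow of cost at most $1+\varepsilon$ times the optimum in time $(nL/\varepsilon)^{O(L^2\varepsilon^{-3}\log^2 m)}$, where $n$ is the input length. No capacity is violated. We also show that the planar single-origin problem is NP-hard for every fixed $L\ge 2$. The case $L=2$ gives quasi-polynomial approximation schemes for the mixed and windy Chinese postman problems on planar graphs.

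## 1. Introduction

In many transportation services, a link has a fixed cost that only a few shipments can share. A truck holds a few containers, and a platoon contains a few trucks. Cui and Mirchandani (n.d.) model this situation as network design with a constant arc capacity limit (NDCL): every commodity sends one unit along one path, and a selected arc carries at most $L$ commodities. They prove NP-hardness for $L=2$ and strengthen the linear relaxation with valid inequalities. Since road and rail networks are largely planar, it is natural to ask whether a small capacity makes near-optimal designs computable on planar networks.

This paper gives a positive answer, in quasi-polynomial time, when the commodities have a common origin or a common destination. More generally, we treat single-commodity flows in planar directed networks with prescribed supplies and demands, capacities at most $L$, and nonnegative, nondecreasing arc costs. Theorem 2 gives a deterministic $(1+\varepsilon)$-approximation that respects every capacity. For fixed $\varepsilon$, it runs in quasi-polynomial time whenever $L$ is constant or polylogarithmic. The problem remains NP-hard under these restrictions (Theorem 1), and under standard complexity assumptions neither planarity nor the single commodity can be dropped.

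Constant capacity fixed-charge flows have mainly been studied by polyhedral methods (see, e.g., Padberg et al. (1985); Atamtürk et al. (2016)). The linearization of Balinski (1961) gives an $L$-approximation. Even et al. (2005) prove strong inapproximability for general networks and capacities. Chen et al. (2025) classify variants of the fixed-charge transportation problem, and Angulo and Van Vyve (2017) study it on trees. We know of no published approximation scheme for planar directed networks, even with $L=2$. That case contains the planar mixed and windy postman problems, for which the best published ratio we know is the general bound of $3/2$ (Raghavachari and Veerasamy, 1999a,b).

Undirected planar graphs admit approximation schemes for the traveling salesman problem (Arora et al., 1998), Steiner tree (Borradaile et al., 2009), and bounded capacity vehicle routing (Becker et al., 2019). These schemes repair a solution with short detours. In our setting, a detour may run in the wrong direction or have no spare capacity. For planar directed graphs, Friggstad and Mousavi (2023) obtain a logarithmic ratio for Steiner tree, and Chekuri and Jain (2026) study length-constrained design.

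Our method builds on several known ideas. We represent circulations by heights on faces and combine them by taking maxima, as in Khuller et al. (1993). We use the separators of Lipton and Tarjan (1979), the shifting technique of Baker (1994), and the alternating directed layers of Thorup (2004). We also turn an algorithm for known weights into a short list that serves all weights, in the manner of Charikar et al. (1998) and Räcke (2008). Separating an unknown solution is also the theme of Fomin et al. (2016). Our contribution is a separator for changes to a flow. After a cheap modification that preserves feasibility, a change with a bounded range of heights has a short description on the separator, however many vertices the separator contains.

Section 2 defines the model and proves hardness. Section 3 develops the approximation scheme, and Section 4 lists open questions.

## 2. Model and Hardness

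### 2.1. Problem Definition

Let $G=(N,A)$ be a directed graph with $m\ge2$ arcs, where parallel arcs are allowed. Write $A^+(i)$ and $A^-(i)$ for the arcs leaving and entering node $i$. Each node has an integer balance $b_i$, and the balances sum to zero. Each arc has an integer capacity $L_a\le L$ and a nondecreasing cost function $g_a:\{0,\dots,L_a\}\to\mathbb Z_{\ge0}$. The *bounded capacity flow* (BCF) problem is

$$\min\ g(x)=\sum_{a\in A}g_a(x_a)\tag{1}$$

subject to

$$\sum_{a\in A^+(i)}x_a-\sum_{a\in A^-(i)}x_a=b_i,\quad\forall i\in N,\tag{2}$$

$$x_a\in\{0,\dots,L_a\},\quad\forall a\in A.\tag{3}$$

We denote its optimal value by OPT and its encoding length by $n$. A feasible flow, if one exists, is found by a maximum flow computation.

In the *fixed-charge* case, $g_a(0)=0$ and $g_a(t)=f_a+c_at$ for $t\ge1$, where $f_a\ge0$ is the fixed cost and $c_a\ge0$ is the routing cost. The NDCL problem with a common origin is the fixed-charge case with $L_a=L$ and one node of positive balance. Indeed, an integral flow decomposes into origin–destination paths and cycles, and deleting the cycles does not increase its cost. A common destination is handled symmetrically.

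### 2.2. Computational Hardness

In the *windy postman problem*, each edge $ij$ of a connected graph with edge set $E$ has traversal costs $c(i,j),c(j,i)\in\mathbb Z_{\ge0}\cup\{\infty\}$. We seek a cheapest closed walk that traverses every edge. In the *mixed* postman problem, the two costs of each edge are equal or one of them is infinite.

We construct a fixed-charge instance with all capacities equal to 2. Each original node $i$ has demand $\deg(i)$, and each edge $e=ij$ receives a new node $v_e$ with supply 2. For each direction $(i,j)$ of finite cost, we add an arc $(v_e,j)$ with fixed cost $c(i,j)$ and $|E|$ parallel arcs $(i,j)$ with routing cost $c(i,j)$. All other costs are zero. The construction preserves planarity.

**Lemma 1.** *The two instances have the same optimal value, and every feasible flow yields a postman tour of the same cost.*

*Proof.* Read each used arc $(v_e,j)$ as one traversal from $i$ to $j$, and each unit on an arc $(i,j)$ as a further traversal. If $v_e$ sends both units to $j$, then, after the demand due to $e$ is subtracted, $j$ gains one unit and $i$ loses one. If $v_e$ splits its supply, $e$ is traversed in both directions and neither node gains. The traversals are therefore balanced at every node. They cover a connected graph, so they form a tour of the same cost.

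Conversely, select one traversal of each edge in a tour, and send both units of $v_e$ to its head. The other traversals form a flow of total supply at most $|E|$. After its cycles are deleted, it fits on the parallel arcs. □

**Theorem 1.** *For every fixed $L\ge2$, the NDCL problem is NP-hard on planar acyclic networks in which all commodities have the same origin.*

*Proof.* The mixed postman problem is NP-hard on planar graphs (Papadimitriou, 1976). Let $G_0$ be the network that Lemma 1 associates with a feasible planar instance. All arcs constructed below have capacity $L$.

Replace each arc $a=(i,j)$ by a new node $v_a$ of demand 2, an arc $(i,v_a)$ with the costs of $a$, and a free arc $(j,v_a)$. Add 2 to $b_j$. The two new arcs carry $x_a$ and $2-x_a$, so the problem is unchanged.

Next, root a spanning tree of the undirected graph underlying $G_0$ at a node $o$. For each old node $i\ne o$ with $b_i>0$, add $b_i$ directed copies of the tree path from $o$ to $i$, and transfer $Lb_i$ units of balance from $i$ to $o$. We call the added arcs *feeders* and give them zero cost. The network is planar and acyclic, only $o$ has positive balance, and the total demand is polynomial. Flows that fill all feeders correspond exactly to flows of $G_0$.

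Let $\pi(i)$ be the tree depth of an old node, and set $\pi=|N(G_0)|$ on new nodes. Add $\Gamma(\pi(j)-\pi(i))>0$ to the routing cost of every arc $(i,j)$ that is not a feeder. By (2), the sum of $(\pi(j)-\pi(i))x_{(i,j)}$ over all arcs is constant. Since $\pi$ increases by one along each feeder, the added cost is a constant minus $\Gamma$ times the total feeder flow. If $\Gamma$ exceeds $\sum_a(f_a+2c_a)$, taken over $G_0$, then every optimal flow fills all feeders. Its cost is the optimum of $G_0$ plus a known constant. □

Two standard reductions explain our restrictions.

- With arbitrary origins, feasibility is NP-hard on planar networks. Take a planar acyclic arc-disjoint paths instance (Vygen, 1995), subdivide each arc, and add $L-1$ commodities from its tail to its midpoint.
- Without planarity, the single-origin problem with $L=3$ contains vertex cover in cubic graphs, which is APX-hard (Alimonti and Kann, 2000). Join the origin to each vertex at fixed cost 1, create one destination per edge, and join each vertex to its incident edges for free.

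## 3. Approximating the Model on Planar Networks

The algorithm repeatedly improves a feasible flow. We first show that it suffices to consider changes with a bounded range of heights. We then find a nearly best such change by recursive separation.

### 3.1. Moves of bounded height

We may assume that $G$ is weakly connected. Fix a plane embedding, and let $V$ be its set of faces. The dual graph $H$ has vertex set $V$ and an edge $a$ joining $\mathrm{left}(a)$ and $\mathrm{right}(a)$ whenever these two faces differ. It is connected and planar, and $|V|\le m+1$. For $h:V\to\mathbb Z$, put

$$\partial h_a=h(\mathrm{left}(a))-h(\mathrm{right}(a)).$$

The integer circulations of $G$, with negative entries allowed, are exactly the vectors $\partial h$ (see Khuller et al., 1993).

Fix a feasible flow $x$. Define

$$\phi_a(t)=g_a(x_a+t)-g_a(x_a)$$

if $0\le x_a+t\le L_a$, and $\phi_a(t)=+\infty$ otherwise. Thus $\phi_a$ is finite on an interval containing 0, is nondecreasing there, and vanishes at 0.

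We call $h$ a *move* if $x+\partial h$ is feasible, and a *$T$-move* if its values also lie in $\{0,\dots,T\}$. Its *cost* and *weight* are

$$\Phi(h)=\sum_a\phi_a(\partial h_a),\qquad w(h)=\sum_a|\phi_a(\partial h_a)|.\tag{4}$$

**Example for moves.** Two parallel arcs have capacity 2 and fixed costs 2 and 3. Suppose that two units use the second arc. Transferring one unit has cost 2, while transferring both has cost $-1$ and weight 5. An improving move may therefore need more than two heights.

**Lemma 2.** *If $T\ge L$, there is a collection of at most $2m$ $T$-moves $h_j$ such that*

$$\sum_j\Phi(h_j)\le \mathrm{OPT}-g(x)+\frac{2L}{T}g(x),\qquad\sum_jw(h_j)\le4g(x).$$

*Proof.* Let $x+\partial h^*$ be optimal. Then $\Phi(h^*)=\mathrm{OPT}-g(x)$ and $w(h^*)\le g(x)+\mathrm{OPT}\le2g(x)$. Choose $\theta$ uniformly from $\{0,\dots,T-1\}$, and set

$$h_j=\min\{T,\max\{0,h^*-\theta-jT\}\},\qquad j\in\mathbb Z.$$

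Consider an arc $a$, and let $t=\partial h^*_a$, so that $|t|\le L$. The numbers $(\partial h_j)_a$ lie between 0 and $t$ and sum to $t$. Hence every $h_j$ is a $T$-move.

At most two of these numbers are nonzero. There are two only when a threshold $\theta+jT$ lies strictly between the heights on the two sides of $a$, which has probability at most $L/T$. If the two numbers are $t_1$ and $t_2$, monotonicity gives

$$\phi_a(t_1)+\phi_a(t_2)\le\phi_a(t)+|\phi_a(t)|,\qquad|\phi_a(t_1)|+|\phi_a(t_2)|\le2|\phi_a(t)|.$$

Summing over the arcs proves the first bound in expectation and the second for every $\theta$. At most $2m$ of the moves have $\partial h_j\ne0$, and we discard the others. □

### 3.2. Splitters for a known profile

Each edge of $H$ has two orientations, called *darts*. The *price* $p_d$ of the dart from $\mathrm{left}(a)$ to $\mathrm{right}(a)$ is $\max\{0,\phi_a(1)\}$. The price of the opposite dart is $\max\{0,\phi_a(-1)\}$. Prices may be infinite.

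A dart $(u,v)$ is a *descent* of $h$ if $h(u)>h(v)$. By monotonicity,

$$p_d\le|\phi_a(\partial h_a)|\quad\text{whenever a dart $d$ of edge $a$ is a descent of $h$.}\tag{5}$$

A *directed path* is a simple path in $H$ with a direction of travel, possibly a single vertex.

Our separators have two kinds of vertices. Some lie on directed paths with few descents, along which a $T$-move changes value only a few times. On the others, we raise the move to its greatest height $T$.

Fix positive integers $T$ and $1/\eta$, and put

$$D=\lfloor\log_2|V|\rfloor+1,\qquad M=\frac{360\,TD}{\eta},\qquad\alpha=\frac{36T}{M}=\frac{\eta}{10D}.\tag{6}$$

A *region* is a pair $(U,B)$ of disjoint subsets of $V$ such that $H[U]$ is nonempty and connected and $H[B]$ has at most $3D$ components. In the recursion, $U$ contains the undecided vertices and $B$ contains the paths of earlier separators.

Given a region and an integer budget $W\ge0$, a *splitter* consists of a function $\psi:U\to\{0,\dots,T\}$ and a list $\mathcal P$ of at most $18M$ directed paths in $H[U]$. Writing $S$ for the set of vertices on these paths, we require:

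1. $\psi$ changes by at most one along each edge of $H[U]$, and it vanishes at every vertex adjacent to $B$.
2. The descents of $\psi$ in $H[U]$ have total price at most $\alpha W$.
3. $H[B\cup S]$ has at most three more components than $H[B]$.
4. Every component of $H[U\setminus(S\cup\psi^{-1}(T))]$ has at most $|U|/2$ vertices.

A *profile* $(y,\omega)$ assigns a length $y_d\in[0,1]$ to each dart of $H[U]$ and a mass $\omega_v\ge0$ to each $v\in U$, subject to

$$y_d=0\ \text{ if }p_d=\infty,\qquad\sum_{d:\,p_d<\infty}p_dy_d\le W,\qquad\sum_{v\in U}\omega_v\le1.\tag{7}$$

Let $y(\mathcal P)$ be the sum of the lengths of the paths in $\mathcal P$, and let $\omega(\psi)$ be the total mass of the vertices where $\psi>0$.

We use the following form of the planar separator theorem (Lipton and Tarjan, 1979; Thorup, 2004). Given a connected planar graph, a rooted spanning tree, and nonnegative vertex weights, one can find in polynomial time three tree paths starting at the root whose deletion leaves no component with more than half of the total weight.

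**Lemma 3.** *Given a rational profile, a splitter with $y(\mathcal P)\le12M$ and $\omega(\psi)\le\alpha$ can be found in time polynomial in $M$ and the length of the data.*

*Proof.* In $H[U\cup B]$, contract each component of $H[B]$ to a vertex, called an *obstacle*. Delete the obstacles with no neighbor in $U$. The resulting graph $H'$ is connected and planar.

*Layers.* For a vertex set $X$ of $H'$, let $\mathrm{Out}_\theta(X)$ consist of $X$ and all vertices reachable from $X\cap U$ by a directed path in $H[U]$ of length at most $\theta$. Define $\mathrm{In}_\theta(X)$ in the same way, using paths that end in $X\cap U$. Let $\mathrm{Nb}(X)$ consist of $X$ and its neighbors in $H'$.

Let $X_i=\emptyset$ for $i<0$, let $X_0$ consist of an arbitrary root, and set

$$X_{i+1}=\mathrm{Nb}\big(\mathrm{In}_1(\mathrm{Out}_1(X_i))\big),\qquad i\ge0.$$

*Layer $i$* is $X_i\setminus X_{i-1}$. The layers partition the vertices of $H'$, and adjacent vertices lie in equal or consecutive layers.

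Grow a spanning tree in the same three steps. Attach the new vertices of $\mathrm{Out}_1(X_i)$ by a shortest-path forest from $X_i$. Attach the next group by a shortest-path forest toward $\mathrm{Out}_1(X_i)$. Attach each new neighbor by one edge. A tree path from the root then visits the layers in order. Its part in any layer consists of at most two directed paths of $H[U]$, each of length at most one, and at most one further vertex.

Apply the separator theorem to this tree, with weight one on vertices of $U$ and zero on obstacles. This gives three root paths.

*Ramps.* For $\theta\in[0,1)$, put $O_i=\mathrm{Out}_\theta(X_i)$ and $I_i=\mathrm{In}_\theta(X_i)$. Both sets contain $X_i$, and

$$\mathrm{Nb}(O_i)\cup\mathrm{Nb}(I_i)\subseteq X_{i+1}.\tag{8}$$

For an integer $s$, define

$$\psi_s=\sum_{i=s}^{s+T-1}\mathbf 1_{O_i}-\sum_{i=s-T-1}^{s-2}\mathbf 1_{I_i}.$$

By (8), the $2T$ sets in this formula are nested in order of their indices, and each edge crosses the boundary of at most one of them. Thus $\psi_s$ takes values in $\{0,\dots,T\}$ and changes by at most one along an edge. It equals $T$ on layer $s$ and vanishes outside layers $s-T,\dots,s+T$.

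*The splitter.* Let $j$ be the least index with $|X_j\cap U|\ge|U|/2$. Call $r\in\{1,\dots,M\}$ *allowed* if no obstacle lies within $T+1$ layers of $j-r$ or $j+r$. Each obstacle excludes at most $2T+3\le5T$ values of $r$. Since $15TD\le M/2$, at least $M/2$ values are allowed.

Choose an allowed $r$ uniformly, and independently choose $\theta$ uniformly from $[0,1)$. Let $\psi$ be the restriction of $\max\{\psi_{j-r},\psi_{j+r}\}$ to $U$. Condition 1 holds by construction.

Keep the parts of the three root paths that lie strictly between layers $j-r$ and $j+r$. Break them into directed paths as above, omitting the obstacles. Fewer than $2M$ layers are involved, so the resulting list $\mathcal P$ has at most $18M$ paths and satisfies $y(\mathcal P)\le12M$. Each of the three retained parts is connected once its obstacles are expanded, which proves Condition 3.

A component in Condition 4 avoids layers $j-r$ and $j+r$. If it lies below the first or above the second, it has at most $|U|/2$ vertices by the choice of $j$. If it lies between them, it avoids all three root paths, and the separator theorem gives the same bound.

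*Mass and price.* A given vertex lies within $T$ layers of $j-r$ or $j+r$ for at most $2T+1$ values of $r$. This event has probability at most $6T/M=\alpha/6$. Hence $\mathbb E[\omega(\psi)]\le\alpha/6$.

Suppose that a dart $d=(u,v)$ of $H[U]$ is a descent of $\psi$. Then the preceding event occurs for $u$. Moreover, $d$ is a descent of one of the two ramps, so it leaves some $O_i$ or enters some $I_i$. If it leaves $O_i$, then (8) places $v$ in layer $i+1$, which determines $i$. In that case the directed distances in $H[U]$ satisfy

$$\mathrm{dist}(X_i\cap U,u)\le\theta<\mathrm{dist}(X_i\cap U,v)\le\mathrm{dist}(X_i\cap U,u)+y_d.$$

This has probability at most $y_d$. Symmetrically, $d$ enters some $I_i$ with probability at most $y_d$.

By independence of $r$ and $\theta$, the dart is a descent with probability at most $\alpha y_d/3$. A dart of length zero, and in particular one of infinite price, is never a descent. By (7), the expected total price is at most $\alpha W/3$.

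By Markov's inequality, Condition 2 and $\omega(\psi)\le\alpha$ hold together with probability at least $1/2$. The sets $O_i$ and $I_i$ change at only polynomially many values of $\theta$, so we can examine all outcomes. □

### 3.3. Splitters for an unknown profile

The profile we need describes the move being sought, so it is unknown to the algorithm. However, the profiles form a polytope, and both guarantees in Lemma 3 are linear in the profile.

**Lemma 4.** *Given a region and a budget, one can compute in time polynomial in $n$, $M$ and $\log(W+2)$ a list of splitters such that, for every profile, some listed splitter satisfies $y(\mathcal P)\le36M$ and $\omega(\psi)\le3\alpha$.*

*Proof.* Define the *score* of a splitter at $z=(y,\omega)$ to be

$$\frac{y(\mathcal P)}{12M}+\frac{\omega(\psi)}{\alpha}.$$

This is a linear function of $R\le4m$ variables, with coefficients in $[0,M]$.

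Start with an empty list. In round $t$, let $Z_t$ be the polytope of profiles at which every listed splitter has score at least 3. If $Z_t$ is empty, the list has the required property. Otherwise, compute its point $z_t$ of least Euclidean norm. This convex quadratic program is solvable exactly in polynomial time (Kozlov et al., 1980). Use Lemma 3 to add a splitter with score at most 2 at $z_t$.

If $z_{t+1}$ exists, the new splitter has score at least 3 there. The Cauchy–Schwarz inequality gives $\|z_{t+1}-z_t\|^2\ge1/(M^2R)$. Since $z_{t+1}\in Z_t$ and $z_t$ has least norm in this convex set,

$$\|z_{t+1}\|^2\ge\|z_t\|^2+\|z_{t+1}-z_t\|^2.$$

Every profile has squared norm at most $R$. Hence at most $M^2R^2+1$ splitters are added. □

### 3.4. Finding a good move

A *subproblem* is a region $(U,B)$ together with prescribed heights in $\{0,\dots,T\}$ on the neighbors of $U$ outside $U$. We require every such neighbor that is not in $B$ to have height $T$.

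A *labeling* is a function $h:U\to\{0,\dots,T\}$, extended by the prescribed heights. Define $\Phi_U(h)$ and $w_U(h)$ as in (4), summing only over edges with an end in $U$. The labeling is *feasible* if $\Phi_U(h)$ is finite. For $0\le\gamma\le1$, write

$$F_{U,\gamma}(h)=\Phi_U(h)+\gamma w_U(h).$$

The *candidate splitters* of a subproblem are those listed by Lemma 4, where $W$ ranges over zero and the powers of two up to $2\sum_ag_a(L_a)$. Given a splitter, a function $S\to\{0,\dots,T\}$ is *simple* if it changes value at most $90TM$ times in total along the paths of $\mathcal P$.

**Lemma 5.** *For every feasible labeling $h$, there is a candidate splitter such that $h|_S$ is simple, the labeling $h'=\max\{h,\psi\}$ is feasible, and*

$$F_{U,\gamma}(h')\le F_{U,\gamma}(h)+\frac\eta D\,w_U(h)\qquad\text{for all }\gamma\in[0,1].$$

*Proof.* Put $w=w_U(h)$, and take a candidate budget with $w\le W\le2w$. Let $y$ be the indicator vector of the descents of $h$ in $H[U]$. Set

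$$\omega_v=\frac1{2w}\sum_{a\text{ incident with }v}|\phi_a(\partial h_a)|,$$

with $\omega=0$ if $w=0$. By (5), this is a profile. Take the splitter that Lemma 4 provides for it.

Along its paths, $h$ has at most $36M$ descents. On a path with $k$ descents, the total decrease is at most $Tk$, so there are at most $T(k+1)$ increases. The total number of changes is therefore at most

$$36M+T(36M+18M)\le90TM.$$

Thus $h|_S$ is simple.

Replacing $h$ by $h'$ affects only edges with an end at which $\psi>0$. Consider such an edge $a$, and let $t=\partial h_a$ and $t'=\partial h'_a$.

- If both ends are in $U$, let $s=\partial\psi_a\in\{-1,0,1\}$. A difference of two maxima lies between the two corresponding differences, so $t'$ lies between $t$ and $s$.
- If one end is outside $U$, Condition 1 shows that it is not in $B$, so its height is $T$. Raising the other end moves the difference toward zero. Thus $t'$ lies between $t$ and $s=0$.

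Let $q_a$ be the price of the descent of $\psi$ on $a$ if $s\ne0$, and let $q_a=0$ otherwise. Condition 2 gives $\sum_aq_a\le\alpha W$. In particular, $\phi_a$ is finite at $s$. It is also finite at $t$, and hence at $t'$. This proves feasibility.

The function $\hat\phi_a=\phi_a+\gamma|\phi_a|$ is nondecreasing where finite. We have $\hat\phi_a(s)\le2q_a$ and $\hat\phi_a(t)+|\phi_a(t)|\ge0$. Therefore

$$\hat\phi_a(t')\le\max\{\hat\phi_a(t),\hat\phi_a(s)\}\le\hat\phi_a(t)+|\phi_a(t)|+2q_a.$$

Summing over these edges, the increase in $F_{U,\gamma}$ is at most

$$2w\,\omega(\psi)+2\alpha W\le10\alpha w=\eta w/D.\qquad\square$$

We solve a subproblem by trying every candidate splitter and every simple function $\chi$ on its set $S$. For each choice:

1. Assign height $\max\{\chi,\psi\}$ on $S$ and height $T$ on $\psi^{-1}(T)$. These assignments agree where they overlap.
2. For each component $U'$ of the remaining part of $H[U]$, recursively solve the subproblem $(U',B\cup S)$ with the heights now prescribed.
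3. Combine the returned labelings.

We return a combined labeling with the least value of $\Phi_U$, which may be infinite. The initial subproblem is $(V,\emptyset)$.

**Proposition 1.** *The recursion returns a $T$-move $\tilde h$ such that*

$$\Phi(\tilde h)\le\Phi(h)+\eta w(h)\quad\text{for every $T$-move }h.$$

*Its running time is $(nT/\eta)^{O(T^2\eta^{-1}\log^2m)}$.*

*Proof.* At depth $i$, Conditions 3 and 4 show that $H[B]$ has at most $3i$ components and that $|U|\le|V|/2^i$. Hence $i\le D-1$. Every newly fixed vertex outside $S$ has height $T$, so all recursive calls are valid subproblems.

We claim that a call at depth $i$ returns a labeling of cost at most $F_{U,(D-i)\eta/D}(h)$, for every feasible labeling $h$. We use induction from the leaves of the recursion.

Take the splitter from Lemma 5 and the choice $\chi=h|_S$. The heights fixed in Step 1 agree with $h'$. Thus $h'$ restricts to a feasible labeling of every child subproblem, if there are any. No edge belongs to two children, and the edges that belong to no child have both ends fixed. With $\gamma=(D-i-1)\eta/D$, the induction hypothesis bounds the combined cost by

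$$F_{U,\gamma}(h')\le F_{U,\gamma+\eta/D}(h).$$

This proves the claim. At depth zero it gives the stated inequality. Since $h=0$ is feasible, the returned labeling has finite cost and is a move.

A simple function is specified by its first value on each path and by the position and new value of each change. There are $(nM)^{O(TM)}$ such descriptions. Each call therefore does $(nM)^{O(TM)}$ work and makes at most that many recursive calls. The total time is $(nM)^{O(TMD)}$, and (6) gives the stated bound. □

### 3.5. The approximation scheme

**Theorem 2.** *Let $0<\varepsilon\le1$. Given a feasible BCF instance on a planar directed network with capacities at most $L$, a feasible flow of cost at most $(1+\varepsilon)\mathrm{OPT}$ can be found deterministically in time*

$$(nL/\varepsilon)^{O(L^2\varepsilon^{-3}\log^2m)}.$$

*Proof.* Set $\eta=1/\lceil14/\varepsilon\rceil$ and $T=L/\eta$. Start from any feasible flow $x$, and compute $\tilde h$ by Proposition 1. If

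$$\Phi(\tilde h)<-\frac{\eta}{2m}g(x),$$

replace $x$ by $x+\partial\tilde h$ and repeat. Otherwise return $x$.

Each replacement multiplies the cost by less than $1-\eta/(2m)$. Costs are nonnegative integers, so the number of rounds is polynomial in $n$ and $1/\varepsilon$. This gives the running time.

At termination, each of the at most $2m$ moves in Lemma 2 satisfies

$$\Phi(h_j)+\eta w(h_j)\ge\Phi(\tilde h)\ge-\frac{\eta}{2m}g(x).$$

Summing these inequalities and applying Lemma 2 gives

$$-\eta g(x)\le\mathrm{OPT}-g(x)+6\eta g(x).$$

Thus $g(x)\le\mathrm{OPT}/(1-7\eta)\le(1+\varepsilon)\mathrm{OPT}$. □

Combining Theorem 2 with Section 2.1 and Lemma 1 gives the following.

**Corollary 1.** *For every fixed $\varepsilon>0$, the following problems can be approximated within $1+\varepsilon$ in deterministic quasi-polynomial time:*

1. *the NDCL problem on planar directed networks with a common origin or a common destination, when $L$ is constant or polylogarithmic in the input length;*
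2. *the mixed and windy postman problems on planar graphs.*

## 4. Conclusions

Single-commodity fixed-charge design with constant capacities is NP-hard on planar directed networks, but it has a quasi-polynomial approximation scheme that respects all capacities. Beyond nonnegativity, the proof uses only monotonicity of the arc costs, so it also covers step costs and concave costs.

Three questions remain open here. The first is whether the running time can be made polynomial for fixed $L$ and $\varepsilon$. The second is whether a scheme exists for unbounded $L$, a case that contains planar directed Steiner tree. The third is whether supplies can be upper bounds instead of prescribed amounts, as in facility location, where adding a common source may destroy planarity.

## References

Alimonti, P., Kann, V., 2000. Some APX-completeness results for cubic graphs. Theoretical Computer Science 237, 123–134.

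Angulo, G., Van Vyve, M., 2017. Fixed-charge transportation problems on trees. Operations Research Letters 45, 275–281.

Arora, S., Grigni, M., Karger, D., Klein, P., Woloszyn, A., 1998. A polynomial-time approximation scheme for weighted planar graph TSP, in: Proceedings of SODA, pp. 33–41.

Atamtürk, A., Gómez, A., Küçükyavuz, S., 2016. Three-partition flow cover inequalities for constant capacity fixed-charge network flow problems. Networks 67, 299–315.

Baker, B.S., 1994. Approximation algorithms for NP-complete problems on planar graphs. Journal of the ACM 41, 153–180.

Balinski, M.L., 1961. Fixed-cost transportation problems. Naval Research Logistics Quarterly 8, 41–54.

Becker, A., Klein, P.N., Schild, A., 2019. A PTAS for bounded-capacity vehicle routing in planar graphs, in: Proceedings of WADS, pp. 99–111.

Borradaile, G., Klein, P., Mathieu, C., 2009. An O(n log n) approximation scheme for Steiner tree in planar graphs. ACM Transactions on Algorithms 5, Article 31.

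Charikar, M., Chekuri, C., Goel, A., Guha, S., Plotkin, S., 1998. Approximating a finite metric by a small number of tree metrics, in: Proceedings of FOCS, pp. 379–388.

Chekuri, C., Jain, R., 2026. Length-constrained network design in planar digraphs. arXiv:2607.25811.

Chen, Y., Li, S., Liang, Z., 2025. Complexity and approximation algorithms for fixed charge transportation problems. arXiv:2504.18037.

Cui, T., Mirchandani, P., n.d. Constant capacity multicommodity fixed-charge network design problems. Manuscript, University of Pittsburgh.

Even, G., Kortsarz, G., Slany, W., 2005. On network design problems: Fixed cost flows and the covering Steiner problem. ACM Transactions on Algorithms 1, 74–101.

Fomin, F.V., Lokshtanov, D., Marx, D., Pilipczuk, M., Pilipczuk, M., Saurabh, S., 2016. Subexponential parameterized algorithms for planar and apex-minor-free graphs via low treewidth pattern covering, in: Proceedings of FOCS, pp. 515–524.

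Friggstad, Z., Mousavi, R., 2023. An O(log k)-approximation for directed Steiner tree in planar graphs, in: Proceedings of ICALP.

Khuller, S., Naor, J., Klein, P., 1993. The lattice structure of flow in planar graphs. SIAM Journal on Discrete Mathematics 6, 477–490.

Kozlov, M.K., Tarasov, S.P., Khachiyan, L.G., 1980. The polynomial solvability of convex quadratic programming. USSR Computational Mathematics and Mathematical Physics 20, 223–228.

Lipton, R.J., Tarjan, R.E., 1979. A separator theorem for planar graphs. SIAM Journal on Applied Mathematics 36, 177–189.

Padberg, M.W., Van Roy, T.J., Wolsey, L.A., 1985. Valid linear inequalities for fixed charge problems. Operations Research 33, 842–861.

Papadimitriou, C.H., 1976. On the complexity of edge traversing. Journal of the ACM 23, 544–554.

Räcke, H., 2008. Optimal hierarchical decompositions for congestion minimization in networks, in: Proceedings of STOC, pp. 255–264.

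Raghavachari, B., Veerasamy, J., 1999a. A 3/2-approximation algorithm for the mixed postman problem. SIAM Journal on Discrete Mathematics 12, 425–433.

Raghavachari, B., Veerasamy, J., 1999b. Approximation algorithms for the asymmetric postman problem, in: Proceedings of SODA, pp. 734–741.

Thorup, M., 2004. Compact oracles for reachability and approximate distances in planar digraphs. Journal of the ACM 51, 993–1024.

Vygen, J., 1995. NP-completeness of some edge-disjoint paths problems. Discrete Applied Mathematics 61, 83–90.
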